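# Optimal Affine Policies in Two-stage Adaptive Linear Optimization: Deterministic Algorithms Need Nearly Quadratic Time in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricting a two-stage adaptive linear model to affine policies gives a linear program. Bertsimas and de Ruiter derived a dualized version of this program that often solves much faster. Both versions have $N=(m+k)(1+L+p)$ constraints, for a model with $m$ constraints, $k$ wait-and-see decisions, $L$ uncertain parameters and $p$ constraints on those parameters. We show that this product is unavoidable in the worst case. Every deterministic word RAM algorithm that computes the optimal value over exactly feasible affine policies needs $N/(\log N)^{O(1)}$ steps on some sparse instances. This is nearly quadratic in the input length, and it rests on no complexity assumption. For polynomial policies of fixed degree $\nu$, the exponent two becomes $\nu+1$. We also show that every linear description of the here-and-now decisions that admit an affine policy needs $N^{1-o(1)}$ inequalities in the worst case. All three bounds follow from one embedding of large, succinctly described linear systems into the coefficients of a policy. The hard instances use a specially constructed polyhedral uncertainty set.

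*Key words:* two-stage problems; robust optimization; affine policies; lower bounds; extended formulations

## 1. Introduction

In a two-stage adaptive model, some decisions are fixed before an uncertain parameter is observed and the others may respond to it. Finding the best response is hard even for linear models (Ben-Tal et al. 2004, Feige et al. 2007); see Poss et al. (2026) for a recent classification. The standard remedy, due to Ben-Tal et al. (2004), is to let the response be affine in the parameter. For polyhedral uncertainty this gives a linear program. Its size, however, is the product of the size of the model and the size of the uncertainty set.

Several papers reduce the resulting cost. Bertsimas and de Ruiter (2016) dualize the model, prove that the two formulations are equivalent under affine policies, and report speedups of an order of magnitude. They observe that their reformulation exchanges affine constraints for sign restrictions and leaves the total unchanged. For special classes of models, Lu and Sturt (2022) exploit sparsity of optimal policies, and El Housni and Goyal (2021) compute approximate policies from a much smaller program. This raises the question whether some other reformulation or algorithm removes the product in general.

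NP-hardness cannot settle this question, because the problem is solvable in polynomial time. We know of no earlier superlinear lower bound for it. The closest results concern other problems. Adachi et al. (1984) obtained unconditional polynomial lower bounds for pebble games. Building on them, Berkholz (2013) showed that strong $k$-consistency, decidable in time $O(n^{2k})$, cannot be decided in time $O(n^{(k-3)/12})$ on a multitape Turing machine. For our question a constant-factor loss in the exponent would leave nothing, and the bound should hold for machines with random access.

Our contributions are the following.

1. We show that affine policies are universal. Any system of $KJ$ linear inequalities over $[0,1]$, each with at most four terms and unit coefficients, embeds in a sparse two-stage model of size about $K+J$, provided that a small circuit describes the system (Theorem 1).

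2. We prove that every deterministic word RAM algorithm needs $N/(\log N)^{O(1)}$ steps in the worst case to find the optimal value with affine policies. Here $N$ is the constraint count of Bertsimas and de Ruiter. The same bound holds for deciding whether affine policies are optimal (Theorem 2).

3. We extend the time bound to polynomial policies of each fixed degree. It again matches the size of the natural linear program up to logarithmic factors (Theorem 3).

4. We show that no linear reformulation that preserves the feasible here-and-now decisions can reduce the worst-case number of inequalities below $N^{1-o(1)}$ (Theorem 4).

The central new step is Lemma 1, which uses the uncertainty set to move data between the coefficients of a policy. The other tools are adapted from earlier work. These are linear inequalities for Boolean gates (Dobkin et al. 1979), consistency checks by sorting (Gurevich and Shelah 1989), simulation of random access by cyclic circuits (Heath et al. 2023, Heath 2023), and diagonalization (Hartmanis and Stearns 1965, Cook and Reckhow 1973). Theorem 4 uses a matrix of Kwan et al. (2022).

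Our bounds are worst-case statements about exactly feasible policies. They do not conflict with speedups on particular applications, and they do not cover budget uncertainty sets.

Section 2 proves the embedding. Section 3 gives the time bound, and Section 4 extends it to polynomial policies. Section 5 treats the size of reformulations, and Section 6 concludes.

**Notation.** Logarithms have base two. Bits are numbered from the least significant one, starting at zero, and $\oplus$ is bitwise exclusive or. The $j$-th unit vector is $e_j$. Circuits consist of constants and NAND gates, and their size includes inputs and outputs.

## 2. Universality of Affine Policies

We first recall the model and the size of its two robust counterparts. We then state and prove the embedding.

### 2.1. The Model and Its Size

Let $\mathcal U=\{\zeta\ge 0: D\zeta\le d\}$ with $D\in\mathbb R^{p\times L}$. We consider

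$$
\min_{x\in\mathcal X}\ c^\top x\quad\text{s.t.}\quad \forall\zeta\in\mathcal U\ \ \exists y\ge0:\ Ax+By\ge R\zeta+r, \tag{1}
$$

where $B\in\mathbb R^{m\times k}$. In all our instances $\mathcal X=[0,1]^n$ and $\mathcal U$ is a nonempty polytope. An equation counts as two inequalities.

Write $z_{\rm ad}$ for the optimal value of (1). Let $\mathcal X_{\rm aff}$ be the set of $x\in\mathcal X$ for which $y$ can be chosen as an affine function of $\zeta$, and let $z_{\rm aff}$ be the minimum of $c^\top x$ over this set.

Bertsimas and de Ruiter (2016, Theorem 2) show that their primal and dual robust counterparts both describe $\mathcal X_{\rm aff}$. Table 1 gives their counts. Both columns add up to

$$N=(m+k)(1+L+p).$$

**Table 1.** Constraints in the two robust counterparts (Bertsimas and de Ruiter 2016, Table 2).

| | Primal | Dual |
|---|---|---|
| Affine constraints | $(m+k)(1+L)$ | $m(1+L+p)$ |
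| Sign restrictions | $(m+k)p$ | $k(1+L+p)$ |

We call instances *sparse* if all data are integers bounded by a constant, each row of $(A,B,R)$ has a bounded number of nonzeros, and $D$ has $O(L+p)$ nonzeros. An instance is given as a list of its nonzero entries. Both robust counterparts of a sparse instance have $O(N)$ nonzeros.

### 2.2. The Embedding

**Definition 1 (Described systems).** A *system of size* $T=2^\ell$ has variables $\xi_\kappa\in[0,1]$, named by bit strings $\kappa$ of equal length, and inequalities

$$
\sum_{s=0}^{3}\epsilon_{t,s}\,\xi_{\kappa(t,s)}\ge\rho_t,\qquad t=0,\dots,T-1,
$$

with $\epsilon_{t,s}\in\{-1,0,1\}$ and $\rho_t\in\{-4,\dots,4\}$. A *description* is a circuit that maps the bits of $t$ to the names and coefficients in inequality $t$. The first $n$ *outputs* of a solution are $\xi_{\kappa(0,0)},\dots,\xi_{\kappa(n-1,0)}$. We write $P_n$ for the set of output vectors of all solutions.

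**Theorem 1.** *Let $K,J\ge2$ be powers of two and $1\le n\le K$. Consider a system of size $T=KJ=2^\ell$ with a description of size $S$. In time $(K+J)S^{O(1)}$ one can construct a sparse instance of (1) with*

$$K\le m+k=O(KS\ell^2),\qquad J\le L+p=O(J\log J),\qquad \mathcal X_{\rm aff}=P_n.$$

*Its uncertainty set depends only on $J$.*

The proof has two parts, which meet in an intermediate language. An *array* is a vector $X\in[0,1]^{4T}$, indexed by *cells* $u=0,\dots,4T-1$. An *array program* is a list of conditions on arrays. Each condition is required to hold for all cells $u$ and has one of three forms:

- **(A1)** $\gamma_1X_1[u]+\dots+\gamma_5X_5[u]\ge\gamma_0$, with integers $|\gamma_s|\le12$;
- **(A2)** $X[u]$ equals bit $h$ of $u$;
- **(A3)** $X'[u]=X[u\oplus2^h]$.

One array $Z$ is distinguished. The outputs of the program are $Z[4t]$ for $0\le t<n$.

**Lemma 1.** *For every array program with $G$ conditions there is a sparse instance of (1) whose set $\mathcal X_{\rm aff}$ is the set of output vectors of the program's solutions. It has $K\le m+k=O(KG)$ and $J\le L+p=O(J\log J)$.*

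*Proof.* Write a cell as $u=i+4Kj$ with $0\le i<4K$ and $0\le j<J$, and write $X[i,j]$ for $X[u]$. We store $X[i,\cdot]$ as the coefficient vector of one wait-and-see decision.

*The uncertainty set.* Let $\mu$ range over $\{0,1,2,4,\dots,J/2\}$. The basic parameters are $a_j,b_j,g_{\mu j}\ge0$ for $0\le j<J$. Further parameters are defined by the equations

$$
\alpha=\sum_j a_j,\qquad \beta=\sum_j b_j,\qquad \sigma_\mu=\sum_j g_{\mu j},\qquad \alpha_\mu=\sum_{j:\ j\oplus\mu<j}a_j .
$$

Thus, for $\mu\neq0$, $\alpha_\mu$ sums over those $j$ in which the bit of value $\mu$ is set. The set $\mathcal U_J$ is given by

$$
\alpha\le1,\qquad\beta\le1,\qquad\sigma_\mu\le2,\qquad g_{\mu j}\ge|a_j-b_{j\oplus\mu}| .
$$

It has $O(J\log J)$ parameters, constraints and nonzeros. We regard policies as functions of the basic parameters.

Let $\Delta=\{a\ge0:\sum_j a_j\le1\}$. For $a,b\in\Delta$, setting $g_{\mu j}=|a_j-b_{j\oplus\mu}|$ gives a point $\zeta(a,b)\in\mathcal U_J$. Moreover, the face $a=0$ contains an open set of values of $(b,g)$, namely those near $b_j=1/(2J)$ and $g_{\mu j}=1/J$. The same holds with $a$ and $b$ exchanged.

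*Storage.* An affine function $y$ with $0\le y\le\alpha$ on $\mathcal U_J$ vanishes on the face $a=0$. Hence $y=\sum_j v_ja_j$, and evaluation at $\zeta(e_j,0)$ gives $v\in[0,1]^J$. Conversely, every such $v$ gives $0\le y\le\alpha$. The same statement holds for $b$ and $\beta$.

For each array $X$ and each $i$, introduce a wait-and-see decision $y_{X,i}\geq 0$ with the constraint $y_{X,i}\le\alpha$. Affine policies for these decisions correspond exactly to values of the arrays, through

$$y_{X,i}=\sum_jX[i,j]\,a_j .$$

*Conditions (A1) and (A2).* For (A1), impose $\sum_s\gamma_sy_{X_s,i}\ge\gamma_0\alpha$ for every $i$. This is equivalent to (A1), as one sees by evaluating at $a=e_j$ and by taking nonnegative combinations.

For (A2), suppose first that bit $h$ belongs to $i$. Impose $y_{X,i}=0$ or $y_{X,i}=\alpha$, according to that bit. Otherwise impose $y_{X,i}=\alpha_\mu$ with $\mu=2^h/(4K)$.

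*Condition (A3).* If bit $h$ belongs to $i$, impose $y_{X',i}=y_{X,i\oplus2^h}$. Otherwise let $\mu=2^h/(4K)$. For each $i$, add a wait-and-see decision $z$ with

$$
0\le z\le\beta,\qquad |y_{X,i}-z|\le\sigma_0,\qquad |y_{X',i}-z|\le\sigma_\mu. \tag{2}
$$

An affine $z$ has the form $\sum_jv_jb_j$. At $\zeta(e_j,e_j)$ we have $\sigma_0=0$, so $v_j=X[i,j]$. At $\zeta(e_j,e_{j\oplus\mu})$ we have $\sigma_\mu=0$, so $X'[i,j]=v_{j\oplus\mu}=X[i,j\oplus\mu]$. This is (A3).

Conversely, suppose (A3) holds, and take $z=\sum_jX[i,j]b_j$. Then

$$
|y_{X',i}-z|=\Big|\sum_jX'[i,j]\,(a_j-b_{j\oplus\mu})\Big|\le\sum_jg_{\mu j}=\sigma_\mu .
$$

In the same way $|y_{X,i}-z|\le\sigma_0$, so (2) holds.

*Outputs.* Since $n\le K$, all output cells have $j=0$. For $0\le t<n$, impose

$$|x_t-y_{Z,4t}|\le1-a_0 .$$

Evaluation at $a=e_0$ gives $x_t=Z[4t,0]$. Conversely, with this value of $x_t$,

$$y_{Z,4t}-x_t=\sum_{j\ne0}Z[4t,j]\,a_j-x_t(1-a_0).$$

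Both terms on the right lie in $[0,1-a_0]$, so the constraint holds.

Each array and each condition contributes $O(K)$ decisions and constraints, and each constraint has a bounded number of terms. ∎

**Lemma 2.** *A system of size $T=2^\ell$ with a description of size $S$ has the same set of output vectors as an array program with $O(S\ell^2)$ conditions. The program can be constructed in time $S^{O(1)}$.*

*Proof.* If $X$ and $Y$ take values in $\{0,1\}$, the inequalities

$$
O\ge1-X,\qquad O\ge1-Y,\qquad O\le2-X-Y,\qquad 0\le O\le 1 \tag{3}
$$

have the unique solution $O=1-XY$. An array program can therefore evaluate a circuit in all cells at once, with $O(1)$ conditions per gate. The inputs may be bits of the cell number, by (A2), or Boolean arrays already computed, possibly moved by (A3). Arrays obtained in this way have the same Boolean values in every solution.

Cell $u=4t+s$ represents term $s$ of inequality $t$. Using the description, compute at most $S$ arrays that hold the name $\kappa(t,s)$ in that cell. The array $Z$ is meant to hold the value of the named variable.

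*The inequalities.* There is a constant number of patterns $(\epsilon_0,\dots,\epsilon_3,\rho)$. For each pattern, compute a Boolean array $F$ that equals one exactly in the cells $4t$ for which inequality $t$ has this pattern. Use (A3) to form $Z_s[u]=Z[u\oplus s]$ for $s=0,\dots,3$, and impose

$$\sum_{s=0}^3\epsilon_sZ_s[u]\ge\rho-8(1-F[u]).$$

This is inequality $t$ where $F[u]=1$, and it is redundant elsewhere.

*Consistency.* It remains to force equal values in cells with equal names. We sort the pairs (name, value) by name with the bitonic network of Batcher (1968). The network has $O(\ell^2)$ rounds. Each round compares cells $u$ and $u\oplus2^h$ for one fixed $h$, in a direction determined by the bits of $u$.

In each round, use (A3) to fetch the name and value of the other cell. A circuit of size $O(S)$ computes the new names and a Boolean array $E$ that says whether the two cells are swapped. Cells with equal names are not swapped. The new value array $X'$ is determined from the old one, $X$, by

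$$|X'[u]-X[u]|\le E[u],\qquad |X'[u]-X[u\oplus2^h]|\le1-E[u].$$

Let $X$ now denote the value array after the last round. For $h=1,\dots,\ell+2$, use one further application of (A3) per array to fetch the contents of cell $u\oplus(2^h-1)$. Compute a Boolean array $E_h$ that is one where the two names differ, and impose

$$|X[u]-X[u\oplus(2^h-1)]|\le E_h[u].$$

These conditions hold if equal names have equal values. They also imply it, because equal names now occupy consecutive cells, and $u+1=u\oplus(2^h-1)$ for some $h$.

Hence the feasible arrays $Z$ are exactly those with $Z[4t+s]=\xi_{\kappa(t,s)}$ for a solution $\xi$ of the system. ∎

*Proof of Theorem 1.* Apply Lemma 2 and then Lemma 1. Both constructions are explicit, and $\ell\le S$, which gives the time bound. ∎

## 3. A Lower Bound on Computation Time

We use the standard word RAM. It has a finite program, finitely many registers, and $2^W$ memory cells of $W$ bits each. In one step it can load, store, jump conditionally, halt, or perform one of the usual arithmetic, shift or bitwise operations on words. An algorithm for (1) receives the instance in memory. Its word length is a fixed multiple of the rounded logarithm of the input length.

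**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\mathcal A$ be a deterministic word RAM algorithm. Let $K$ and $J$ be powers of two such that $\ell=\log(KJ)$ is sufficiently large, depending on $\mathcal A$, and $\min\{K,J\}\ge\ell^C$. Then there is a sparse instance of (1) with two here-and-now variables and*

$$K\le m+k\le K\ell^C,\qquad J\le L+p\le J\ell^C,\qquad z_{\rm ad}=0,\qquad z_{\rm aff}\in\{0,1\},$$

*on which $\mathcal A$ does not return $z_{\rm aff}$ within $N/(\log N)^C$ steps.*

Taking $K=J$ gives a lower bound of $s^2/(\log s)^{O(1)}$ on inputs of length $s$. Since the value is $0$ or $1$, the bound also applies to approximating $z_{\rm aff}$ within any factor, or within additive error below $1/2$. Since $z_{\rm ad}=0$, it also applies to deciding whether affine policies are optimal.

### 3.1. Writing a Computation as a Linear System

We need to encode a computation with only a logarithmic loss. The first two steps of the next proof follow the ideas of Heath et al. (2023) and Heath (2023). We give all details, because we need linear inequalities with a short description.

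**Lemma 3.** *There is an absolute constant $C_1$ such that the following holds for all sufficiently large $W$. Consider a program of at most $W$ bits, run with word length $W$, given initial registers and zero memory. Let $\tau\geq1$, and let $T$ be a power of two with $\tau W^{C_1}\le T\le2^W$.*

*In time $W^{O(1)}$ one can construct a description, of size $W^{O(1)}$, of a system of size $T$. This system has $P_1=\{1\}$ if the program halts within $\tau$ steps with answer $1$, and $P_1=\{0\}$ otherwise.*

*Proof.* **Step 1: reading each item once.** We first replace the run by a sequence of states $q_0,\dots,q_H$ of $W^{O(1)}$ bits each, where $H=O(W\tau)$ is a power of two. The sequence has these properties.

- At time $t<H$, a circuit computes an address $\eta_t$ from $q_t$. Either $\eta_t\le t$, and the reply is $q_{\eta_t}$, or $\eta_t=H+t$, and the reply is zero.
- A circuit computes $q_{t+1}$ from $q_t$ and the reply.
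- The addresses $\eta_0,\dots,\eta_{H-1}$ are distinct.
- Bit $0$ of $q_H$ is one exactly if the program halts within $\tau$ steps with answer $1$.

Both circuits have size $W^{O(1)}$.

A state holds the time, the registers, the program counter, a step counter, some working space, and one *record*. A record is written by including it in a state. The time of that state serves as a pointer to it.

Memory is a binary tree of depth $W$, whose root pointer is kept in the state. An inner record holds two pointers, and a leaf record holds a word. A null pointer stands for a subtree of zeros and is expanded without a read.

To load or store, walk from the root to the required leaf, reading the records on the path. At each inner node, write a stack record that holds the pointer to the child off the path and the pointer to the previous stack record. At the leaf, write a new leaf record with the old or the updated word. Then read the stack records in reverse order, and write a new inner record for each.

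This takes $O(W)$ steps. Afterwards the tree consists only of unread records, and each stack record has been read once. So no record is ever read twice. Steps without a read use the address $H+t$. The simulation idles once the program has halted or has made $\tau$ steps.

**Step 2: routing the reads.** Addresses have $f=\log(2H)$ bits. For a string $\omega$ of at most $f$ bits, let $\Lambda_\omega$ be the increasing list of times $t$ whose address has leading bits $\omega$. Positions in a list start at zero. Since addresses are distinct, $\Lambda_\omega$ has at most $2^{f-|\omega|}$ entries.

We build a network with *list nodes* $(\omega,i)$ and, for $|\omega|<f$, *switch nodes* $(\omega,\delta,h,i)$. Here $0\le i<2^{f-|\omega|}$, $\delta\in\{0,1\}$ and $0\le h\le f-|\omega|$.

Suppose $t$ has position $i$ in $\Lambda_\omega$, the next bit of its address is $\delta$, and it has position $i'$ in $\Lambda_{\omega\delta}$. Let $i_h$ be obtained from $i$ by replacing its lowest $h$ bits with those of $i'$. Route $t$ contains the segment

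$$
(\omega,i)\to(\omega,\delta,0,i_0)\to\dots\to(\omega,\delta,f-|\omega|,i_{f-|\omega|})\to(\omega\delta,i').
$$

The whole route leads from $(\emptyset,t)$ to $(\eta_t,0)$. The arcs of the network are all steps of this form. They do not depend on the run, and each node has at most two outgoing arcs.

Different routes share no node. This is clear for list nodes. For switch nodes we use the usual packing argument for butterfly networks (Leighton 1992). Suppose the routes at positions $i<\bar\imath$ of $\Lambda_\omega$ meet at level $h$. Then $\bar\imath-i<2^h$, and $2^h$ divides $\bar\imath'-i'$. But $0<\bar\imath'-i'\le\bar\imath-i$, a contradiction.

**Step 3: fields and rules.** We use the states as data fields and attach further fields to the nodes. Their *true values* are as follows.

- The *header* of a node on route $t$ is $(1,\eta_t,i')$ at a switch node and $(1,\eta_t,0)$ at a list node. Off the routes it is zero. A nonzero header determines the outgoing arc that is taken.
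- The *reply* of a node on route $t$ is the reply at time $t$. At every end node $(\eta,0)$ with $|\eta|=f$, it is $q_\eta$ if $\eta<H$ and zero otherwise. All other replies are zero.
- The *counter* of a list node $(\omega,i)$ with $|\omega|<f$ is a pair. It counts the entries of $\Lambda_\omega$ before position $i$ whose next address bit is $0$ and $1$, respectively.

The true values satisfy these rules.

1. The state $q_0$ is given. For $t<H$, the header of $(\emptyset,t)$ is computed from $q_t$, and $q_{t+1}$ is computed from $q_t$ and the reply of $(\emptyset,t)$.
2. The counter of $(\omega,0)$ is zero. The counter of $(\omega,i+1)$ is computed from the counter and header of $(\omega,i)$.
3. If the header of $v$ selects the arc $v\to v'$, then the header of $v'$ is a copy of it, with two exceptions. When $v$ is a list node, $i'$ is filled in from the counter of $v$. When $v'$ is a list node, the last entry is reset to zero.
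4. If the header of $v$ selects the arc $v\to v'$, then the reply of $v$ equals the reply of $v'$.
5. The reply of an end node $(\eta,0)$ is $q_\eta$ if $\eta<H$, and zero otherwise.

Each rule has the form "if $\phi=1$, then a target field equals $\psi$." Here $\phi$ and $\psi$ are computed from at most two fields by circuits of size $W^{O(1)}$.

**Step 4: the inequalities.** Introduce a variable in $[0,1]$ for each bit of each field, and for each gate of each rule. Fix the constant gates and impose (3) for the NAND gates. For each bit $\xi$ of a target field, with corresponding output bit $\psi_\xi$, impose

$$|\xi-\psi_\xi|\le1-\phi .$$

These inequalities have the form required in Definition 1, and the true values give a solution.

Call a field *forced* if it has its true value in every solution. If the inputs of a rule are forced and its guard $\phi$ equals one, then its target is forced. We show by induction on $t$ that $q_0,\dots,q_t$ and all headers on routes $0,\dots,t-1$ are forced. Rule 1 gives the case $t=0$.

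Assume the claim for $t$. Rule 1 forces the first header on route $t$. Suppose the header at a list node $(\omega,i)$ on this route is forced, with $|\omega|<f$. The nodes $(\omega,0),\dots,(\omega,i-1)$ lie on earlier routes, so Rule 2 forces the counter of $(\omega,i)$. Rule 3 then forces the headers up to and including the next list node. Thus all headers on route $t$ are forced.

Since $\eta_t\le t$ or $\eta_t\ge H$, Rule 5 forces the reply at the end of the route. Rule 4 carries it back to $(\emptyset,t)$, and Rule 1 forces $q_{t+1}$. This completes the induction. We make bit $0$ of $q_H$ the first output.

Finally, a node is specified by $f+O(\log W)$ bits. An inequality is specified by a node, a rule, an arc, and a position among the inequalities of that rule. Hence $2^fW^{O(1)}=\tau W^{O(1)}$ indices suffice, and unused indices are filled with $0\ge0$. The inequality with a given index can be computed in time $W^{O(1)}$. The standard conversion of algorithms into circuits gives the description. ∎

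### 3.2. The Diagonal Instance

*Proof of Theorem 2.* Let $T=KJ$. Let $W$ be a fixed multiple of $\ell$, large enough to construct the instances below and to simulate $\mathcal A$ on them with constant overhead per step. For large $\ell$ we have $W\le\ell^2$. Put $\tau=\lfloor T/W^{C_1}\rfloor$.

Let $\Pi$ be any program that fits in one word. Apply Lemma 3 to the run of $\Pi$ with initial registers $(\Pi,K,J)$, and then apply Theorem 1 with $n=1$. We obtain an instance with $\mathcal X_{\rm aff}=\{\theta\}$, where $\theta=1$ if this run answers $1$ within $\tau$ steps, and $\theta=0$ otherwise.

Add two independent uncertain parameters $\zeta_1,\zeta_2\in[0,1]$, two wait-and-see decisions, and a here-and-now variable $x'\in[0,1]$, with

$$
y_1\ge|\zeta_1-\zeta_2|,\qquad y_2\ge|\zeta_1+\zeta_2-1|,\qquad x'\ge x+y_1+y_2-2 .
$$

Minimize $x'$, and call the resulting instance $I(\Pi)$.

The two absolute values add up to $\max\{|2\zeta_1-1|,|2\zeta_2-1|\}\le1$. Hence $z_{\rm ad}=0$.

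Under affine policies, fixing $\zeta_1$ and $\zeta_2$ shows that $x=\theta$ still holds. Now fix the original parameters instead. Each of $y_1,y_2$ is at least one at two opposite corners of the square, and hence at its center. So $x'\ge\theta$, and the constant choice $y_1=y_2=1$ attains this bound. Thus $z_{\rm aff}=\theta$.

The instance $I(\Pi)$ is sparse, has the stated dimensions, and satisfies $T\le N\le T\ell^{O(1)}$. It can be written down in $(K+J)\ell^{O(1)}$ steps. All these exponents are absolute. If $C$ is large enough, the assumption $\min\{K,J\}\ge\ell^C$ makes the construction time at most $\tau/2$.

Let $\Pi^*$ be the following program. On input $(\Pi,K,J)$, it constructs $I(\Pi)$ and runs $\mathcal A$ on it. It answers $1$ if $\mathcal A$ returns $0$, and answers $0$ otherwise. This is a fixed program, so it fits in one word when $\ell$ is large.

Suppose $\mathcal A$ returns the correct value on $I(\Pi^*)$ within $\tau/\ell$ steps. Then $\Pi^*$, on input $(\Pi^*,K,J)$, halts within $\tau/2+O(\tau/\ell)\le\tau$ steps. By its definition, it answers $1$ exactly if $z_{\rm aff}=0$. By the construction of $I(\Pi^*)$, it answers $1$ exactly if $z_{\rm aff}=1$. This is a contradiction.

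For a large enough absolute constant $C$ we have $\tau/\ell\ge N/(\log N)^C$, which proves the theorem. ∎

The robust counterparts of a sparse instance can be written down in $O(N)$ steps. Raising the bound to $N^{1+\varepsilon}$ would therefore give a superlinear time bound for explicitly given sparse linear programs. To our knowledge, no such bound is known.

## 4. Polynomial Policies

Polynomial policies are a standard way to improve on affine ones (Bertsimas et al. 2011). Fix $\nu\ge1$, and let $z_\nu$ be the optimal value of (1) over policies of total degree at most $\nu$.

A tractable bound $\bar z_\nu\ge z_\nu$ comes from the certificates of Handelman (1988). One requires each component of $y$, and each constraint slack, to be a nonnegative combination of products of at most $\nu$ of the $L+p$ affine functions that define $\mathcal U$. This is a linear program whose numbers of variables and constraints, apart from those for $x$, are of order

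$$N_\nu=(m+k)(1+L+p)^\nu .$$

**Theorem 3.** *For each fixed $\nu$ there is a constant $C$ with the following property. Let $\mathcal A$ be a deterministic word RAM algorithm. Let $K,J$ be powers of two with $\ell=\log(KJ^\nu)$ sufficiently large and $\min\{K,J\}\ge\ell^C$. Then there is a sparse instance with one here-and-now variable and*

$$K\le m+k\le K\ell^C,\qquad J\le L+p\le J\ell^C,\qquad z_\nu=\bar z_\nu\in\{0,1\},$$

*on which $\mathcal A$ does not return this value within $N_\nu/(\log N_\nu)^C$ steps. The constants in the definition of sparsity may depend on $\nu$.*

With $K=J$, the bound is $s^{\nu+1}/(\log s)^{O(1)}$ on inputs of length $s$. It applies to every deterministic method that returns a value between $z_\nu$ and $\bar z_\nu$.

*Proof.* We extend Lemma 1 to $T=KJ^\nu$. Take $\mathcal U=\mathcal U_J^\nu$, and mark the parameters of block $l$ by a superscript $l$. A cell is now a tuple $(i,j_1,\dots,j_\nu)$.

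*Storage.* Impose $0\le y_{X,i}\le\alpha^l$ for every $l$. A polynomial satisfying these constraints vanishes on each face $a^l=0$. This face contains an open set of values of the remaining basic parameters. So every monomial contains a coordinate of each of $a^1,\dots,a^\nu$. As the degree is at most $\nu$,

$$
y_{X,i}=\sum_{j_1,\dots,j_\nu}X[i,j_1,\dots,j_\nu]\;a^1_{j_1}\cdots a^\nu_{j_\nu},
$$

and evaluation at unit vectors shows that the coefficients lie in $[0,1]$. Conversely, each such polynomial satisfies the constraints.

Add one more decision $y_*$ of this kind, with $y_*\ge\sum_l\alpha^l-(\nu-1)$. This forces all its coefficients to be one, so $y_*=\prod_l\alpha^l$. That product does satisfy the inequality.

*Conditions.* Treat (A1), and the cases of (A2) and (A3) that concern bits of $i$, as in Lemma 1, with $y_*$ in place of $\alpha$.

For (A2) with the bit of value $\mu$ in $j_l$, impose

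$$y_{X,i}\le\alpha^l_\mu,\qquad y_*-y_{X,i}\le\alpha^l-\alpha^l_\mu .$$

Evaluation at unit vectors gives the required coefficients. The resulting polynomial $\alpha^l_\mu\prod_{l'\ne l}\alpha^{l'}$ satisfies both inequalities.

For (A3) with a bit of $j_l$, use (2) in block $l$ and add $z\le\alpha^{l'}$ for all $l'\ne l$. Then $z$ is multilinear in $b^l$ and the vectors $a^{l'}$, $l'\neq l$. Fixing the latter at unit vectors reduces necessity to Lemma 1. Sufficiency follows by summing the estimates in Lemma 1 with weights $\prod_{l'\ne l}a^{l'}_{j_{l'}}$, whose total is at most one.

For the output, impose $|x-y_{Z,0}|\le\sum_l(1-a^l_0)$. This forces $x=Z[0]$. It then holds everywhere, because

$$|Z[0]-y_{Z,0}|\le1-\prod_la^l_0\le\sum_l(1-a^l_0).$$

Thus degree-$\nu$ policies reproduce the array program exactly.

*Certificates.* Each of these policies has a Handelman certificate of degree $\nu$. First replace the parameters $\alpha^l,\beta^l,\sigma^l_\mu,\alpha^l_\mu$ by their defining sums. They occur only linearly, so the difference is a nonnegative combination of the inequalities that encode the defining equations.

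Every policy component and every slack is now affine in each block separately. In all blocks but at most one, it depends only on $a^l\in\Delta$. Expand it in the barycentric coordinates of these $\nu-1$ simplices. The coefficients are affine functions of the remaining block that are nonnegative on $\mathcal U_J$.

We obtain a sum of products of $\nu$ affine functions that are nonnegative on $\mathcal U$. By Farkas' lemma, each factor is a nonnegative combination of $1$ and the functions defining $\mathcal U$. This gives the certificate.

Lemmas 2 and 3 do not depend on how cells are stored. We can therefore repeat the diagonal argument of Section 3.2 with $T=KJ^\nu$ and objective $x$, omitting the variable $x'$ and its constraints. Then $z_\nu=\bar z_\nu=\theta$ and $T\le N_\nu\le T\ell^{O(1)}$, and the same contradiction follows. ∎

## 5. A Lower Bound on the Size of Reformulations

The primal and dual robust counterparts are two linear systems that project onto $\mathcal X_{\rm aff}$. We now bound the size of every such system, regardless of how it is found or how large its coefficients are.

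**Theorem 4.** *Fix $\varepsilon>0$. Let $K,J\ge2$ be powers of two with $K\ge(KJ)^\varepsilon$, and let $\ell=\log(KJ)$ tend to infinity. There are sparse instances with*

$$K\le m+k\le K\ell^{O(1)},\qquad J\le L+p=O(J\log J),\qquad n=N^{o(1)}$$

*for which the following holds. Every system of linear equations and inequalities, in $x$ and continuous auxiliary variables, that projects onto $\mathcal X_{\rm aff}$ has at least $N^{1-o(1)}$ inequalities.*

We use two published results.

- Suppose a polytope is the projection of a system with $F$ inequalities. Then every matrix of slacks of valid inequalities at points of the polytope has nonnegative rank at most $F+1$ (Yannakakis 1991).
- Let $Q$ be the set of multiples of $\lceil\sqrt s\rceil$ in $\{0,\dots,s\}$. The matrix $M_{v',v}=\prod_{q\in Q}(v'\cdot v-q)^2$, indexed by $v',v\in\{0,1\}^s$, has nonnegative rank at least $2^{s-O(\sqrt s\log s)}$ (Kwan et al. 2022, proof of Theorem 3.1 in arXiv:2006.08836).

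*Proof of Theorem 4.* Take $s=\ell-\lceil\ell^{2/3}\rceil$ and $\delta=2|Q|=O(\sqrt s)$. For $v\in\{0,1\}^s$, put $v_0=1$. Let $\chi(v)$ be the vector of all products $v_{i_1}\cdots v_{i_\delta}$ with $i\in\{0,\dots,s\}^\delta$. It has $n=2^{O(\sqrt s\log s)}$ coordinates, so $n\le K$ for large $\ell$.

Let $P$ be the convex hull of the vectors $\chi(v)$. Each row of $M$ is a linear function of $\chi(v)$ that is nonnegative on $P$. By the two cited results, every linear system projecting onto $P$ has at least $2^{s-O(\sqrt s\log s)}-1=(KJ)^{1-o(1)}$ inequalities.

Read $v$ as an integer. Introduce weights $\lambda_v\in[0,1]$ and partial sums $\Sigma_{i,v}\in[0,1]$ with

$$
\Sigma_{i,0}=0,\qquad \Sigma_{i,v+1}=\Sigma_{i,v}+\chi_i(v)\lambda_v\quad(0\le v<2^s),\qquad \Sigma_{(0,\dots,0),2^s}=1 .
$$

With the variables $\Sigma_{i,2^s}$ as outputs, this system has $P_n=P$. It has $O(n2^s)\le KJ$ inequalities for large $\ell$, and each can be computed from its index in time $\ell^{O(1)}$.

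After padding, Theorem 1 gives an instance with $\mathcal X_{\rm aff}=P$ and $KJ\le N\le KJ\ell^{O(1)}$. ∎

## 6. Concluding Remarks

The total number of constraints, which the dualization of Bertsimas and de Ruiter leaves unchanged, is essentially a worst-case lower bound for affine policies. It bounds the running time of every deterministic word RAM algorithm up to logarithmic factors. It also bounds the size of every linear reformulation up to a factor $N^{o(1)}$.

Four cases remain open. The time bounds do not cover randomized algorithms. The proofs use exact feasibility, so they do not cover policies that may violate constraints slightly. The uncertainty set is neither a box nor a budget set. Finally, our instances have $m\ge k$, while the dual formulation gains most when $k$ is much larger than $m$. We do not know whether an unconditional time bound of order $N$ holds in that regime.
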